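\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\defeq}{\triangleq}
\newcommand{\huber}{\mathrm{huber}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\dn}[1]{\|#1\|_*}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\quad}
\DeclareMathOperator*{\argmin}{arg\,min}
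\DeclareMathOperator{\diam}{diam}

\title{The Price of Learning to Hint with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hints about missing gradients can offset the cost of delayed feedback, but a learner must first discover which hints to trust. \citet{flaspohler} compete with the best convex combination of $m$ hinters, over $T$ rounds with delay $D$, at an additive regret of order $T^{1/4}D^{3/4}(\log m)^{1/4}$. We show that the optimal price is $D\min\{T/D,\,m,\,D^2\}^{1/4}$ up to logarithmic factors, and we determine it up to constants when $m\ge (D+1)^3$. In that regime the earlier rate cannot be improved for $D\log m\lesssim T\lesssim D^3\log m$, and at longer horizons the optimal price stops growing. The lower bound holds for every algorithm, in one dimension, even when some combination is exactly right in every round with a nonzero gradient. We trace this cost to the delay of one number per round: if gradient norms arrive without delay, the price falls to $O(D\sqrt{\log m})$, which is again optimal.
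\end{abstract}

\section{Introduction}

An online learner chooses plays $\w_1,\dots,\w_T$ from a convex set $\W$ while an adversary chooses convex losses $\ell_1,\dots,\ell_T$. The learner is judged by its \emph{regret}, $\Reg=\sup_{\uu\in\W}\sum_{t=1}^T(\ell_t(\w_t)-\ell_t(\uu))$. When each loss is revealed $D\ge1$ rounds late, the best worst-case regret has order $\sqrt{DT}$ \citep{weinberger}. An \emph{optimistic} learner can do better by using a hint for the sum of the subgradients it has not yet seen. \citet{flaspohler} bound the regret of such a learner by a Huber penalty on the hint errors, in which a large error is charged only in proportion to the norm of the current subgradient.

A forecaster usually has several sources of hints and does not know how to weight them. For this situation, \citet[Thm.~13]{flaspohler} give a meta-algorithm that matches the regret bound of the best convex combination of $m$ hinters, up to an additive term of order $T^{1/4}D^{3/4}(\log m)^{1/4}$. We call such a term the \emph{price} of learning to hint. These exponents come from placing one square-root regret bound inside another, and the authors propose tighter convex hinting losses as a way to improve the method. To our knowledge, neither a smaller price nor a matching lower bound has been proved.

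In this work we determine how far the price can be lowered. The answer is
\[
\min\big\{T^{1/4}D^{3/4},\ \ Dm^{1/4},\ \ D^{3/2}\big\}
\]
up to logarithmic factors. Specifically, we provide:
\begin{enumerate}
\item A lower bound of this order for all algorithms, on instances where the best combination has zero Huber error (Thm.~\ref{thm:lower}),
\item Matching upper bounds, including a price that does not depend on $T$ (Thms.~\ref{thm:long} and~\ref{thm:few}), which give the minimax regret up to constants when hinters are numerous (Cor.~\ref{cor:minimax}),
\item An algorithm with the optimal price $O(D\sqrt{\log m})$ when subgradient norms are not delayed, or when the Huber penalty uses a fixed threshold (Thm.~\ref{thm:norms}), and
\item An example in which no hint learner can keep its own Huber error small (Prop.~\ref{prop:barrier}), together with a simple update that has small regret there nonetheless (Thm.~\ref{thm:move}).
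\end{enumerate}

\para{Notation}
We write $[n]\defeq\{1,\dots,n\}$ and $\g_{a:b}\defeq\sum_{i=a}^b\g_i$. Empty sums and subgradients with nonpositive indices are zero. The dual of $\|\cdot\|$ is $\dn{\cdot}$. We let $\Omega$ be the probability simplex in $\reals^m$ and $\phi(\omega)\defeq\sum_j\omega_j\ln(m\omega_j)\in[0,\ln m]$, which is $1$-strongly convex on $\Omega$ with respect to $\|\cdot\|_1$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only absolute constants. For $x,y\ge0$, the function $\huber(x,y)\defeq\frac12x^2-\frac12\max(x-y,0)^2$ is nondecreasing in both arguments and is convex in $x$ with derivative $\min(x,y)$. It satisfies
\begin{equation}\label{eq:huber}
\tfrac12\min(x,y)^2\le\huber(x,y)\le\min(\tfrac12x^2,xy)
\quad\text{and}\quad \huber(2x,y)\le4\,\huber(x,y).
\end{equation}

\section{Preliminaries: Learning to Hint with Delay}\label{sec:prelim}

Let $K\defeq D+1$, and assume throughout that $D\ge1$, $T\ge K$, and $m\ge2$. The set $\W\subset\reals^d$ is compact and convex. It carries a continuous regularizer $\psi:\W\to[0,R^2]$, with $R>0$, that is $1$-strongly convex with respect to $\|\cdot\|$. Let $\g_t\in\partial\ell_t(\w_t)$. When choosing $\w_t$, the learner knows $\g_1,\dots,\g_{t-K}$, so a hint $\h_t$ should estimate the missing sum $\g_{t-D:t}$. For a single hint sequence we use the following known guarantee, whose constants we derive from the original statement in App.~\ref{app:ada}.

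\begin{theorem}[AdaHedgeD regret; {\citealp[Thm.~12]{flaspohler}}]\label{thm:ada}
For any subgradients and hints, the AdaHedgeD algorithm with parameter $R^2$ satisfies
\[
\textstyle\Reg\le12R\max_{t\in[T]}\sum_{s=t-D}^{t-1}\dn{\g_s}+9R\sqrt{\sum_{t=1}^T\huber(\dn{\h_t-\g_{t-D:t}},\dn{\g_t})}.
\]
\end{theorem}

In the learning to hint problem, the learner instead receives a matrix $H_t\in\reals^{d\times m}$ before playing $\w_t$, with one column for each hinter. We normalize so that $\dn{\g_t}\le1$. Each column estimates a sum of $K$ subgradients and is assumed to have dual norm at most $K$. The error of a combination $\omega\in\Omega$, its hinting loss, and the \emph{benchmark} are
\[
e_t(\omega)\defeq\dn{H_t\omega-\g_{t-D:t}},\qquad
l_t(\omega)\defeq\huber(e_t(\omega),\dn{\g_t}),\qquad
L^*\defeq\min_{\omega\in\Omega}\sum_{t=1}^Tl_t(\omega).
\]
Note that $l_t\le e_t\le2K$. A learner told the best $\omega$ in advance has regret $O(R(\sqrt{L^*}+D))$ by Thm.~\ref{thm:ada}. Without this knowledge, the guarantee of \citet[Thm.~13]{flaspohler} has order
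\begin{equation}\label{eq:prior}
\textstyle R\Big(\sqrt{\min_{\omega\in\Omega}\sum_{t=1}^T\dn{\g_t}\,e_t(\omega)}+(K^3T\ln m)^{1/4}\Big).
\end{equation}
The minimum in \eqref{eq:prior} is at least $L^*$ and vanishes exactly when $L^*$ does. Hence our upper bounds in terms of $L^*$, and our lower bound at $L^*=0$, also apply to that benchmark.

\section{Lower Bounds for Learning to Hint}\label{sec:lower}

Our lower bounds use $\W=[-1,1]$ and linear losses $\ell_t(w)=g_tw$. An \emph{instance} is a sequence $(g_t,H_t)_{t\in[T]}$ that obeys the normalization of Sec.~\ref{sec:prelim} and is fixed before play begins. Learners may be randomized.

\subsection{Hints as One-time Pads}

The adversary would like to produce a long random walk whose steps look fair to the learner but cost the best combination nothing. Its secrets must be stored in the weights $\omega$, which can hold only a few. The construction rests on the following observation.
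\begin{quote}
\emph{One secret sign can hide many independent steps of a random walk.}
\end{quote}
Let $\sigma$ be a secret random sign and $\xi$ an independent one. Up to scaling, the adversary issues the gradients $\sigma$ and $\xi-\sigma$, so the running sum is first $\sigma$ and then $\xi$. The best combination predicts first $\sigma$ and then $-\sigma$. Its second prediction is wrong only if $\xi=\sigma$, and then the gradient is zero and the error is free. Later hints disclose the step $\xi$, but $\xi$ is independent of $\sigma$. The unobserved event that the second gradient vanishes acts as a one-time pad. The adversary can therefore reuse $\sigma$ until the delayed feedback exposes it, $K$ rounds later.

It remains to store one sign for each block of $K$ rounds. The next lemma, proved in App.~\ref{app:store}, does so with no error in any block.

\begin{lemma}[Storing signs in a combination]\label{lem:store}
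Let $1\le n\le m/16$ be an integer and $\rho\defeq\frac14\min\{1,\sqrt{\ln(m/n)/n}\}$. To each $\sigma\in\{\pm1\}^n$ one can assign $\omega^*\in\Omega$ and $\av_1,\dots,\av_n\in[-1,1]^m$ such that, for each $b\in[n]$, the vector $\av_b$ depends only on $\sigma_1,\dots,\sigma_{b-1}$ and $\inner{\av_b}{\omega^*}=\rho\sigma_b$.
\end{lemma}

\subsection{Regret Lower Bounds}

Hints of size $K$ can carry these signs at amplitude about $K\rho$. Stretching each step of the walk to that amplitude gives our main result, proved in App.~\ref{app:lower}.

\begin{theorem}[Learning to hint lower bound]\label{thm:lower}
For each integer $1\le n\le\min\{T/K,m/16\}$, there is a random instance with $L^*=0$ surely, on which every learner satisfies
\[
\E\,\Reg\ge\frac{K}{56}\sqrt{Q(n)}\qquad\text{for}\qquad Q(n)\defeq\min\Big\{n,\ \sqrt{n\ln(m/n)},\ K\ln(m/n)\Big\}.
\]
\end{theorem}

For $n=T/K$, the middle term of $Q(n)$ yields $(K^3T\ln(m/n))^{1/4}$, with the same exponents as \eqref{eq:prior}. Since $L^*=0$, a larger coefficient on $\sqrt{L^*}$ cannot reduce this price. We complement the theorem with a standard block argument, given in App.~\ref{app:block}, that covers small $m$ and positive benchmarks.

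\begin{proposition}[Block lower bound]\label{prop:block}
For each $L\ge0$, there is a random instance with deterministic $|g_t|$ and with $\min_{\omega}\sum_t\huber(e_t(\omega),1)\le L$ surely, on which every learner satisfies $\E\,\Reg\gtrsim\min\{\sqrt{KT},\ \sqrt L+K\sqrt{\ln m}\}$.
\end{proposition}

\para{Related work}
Repeating a loss until its feedback arrives is the classical route to lower bounds under delay \citep{weinberger}. \citet{hsieh} prove a lower bound for delayed optimistic learning in terms of gradient variation. In our problem, repetition gives the price $K\sqrt{\ln m}$ of Prop.~\ref{prop:block}, which Thm.~\ref{thm:lower} exceeds by a factor as large as $\sqrt K$. \citet{bhaskara} hide random signs in a convex combination of hints, in an undelayed model where hints are scored by correlation. A nonadaptive form of Lem.~\ref{lem:store}, with $\rho$ of the same order, is known from the study of random polytopes \citep{litvak}. Our short proof borrows the vertex argument of \citet{beck} and the potential-preserving steps of \citet{levy}. We are not aware of an earlier use of the one-time pad construction in regret lower bounds.

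\section{Optimal Learning to Hint with Delay}\label{sec:upper}

We now match each regime of Thm.~\ref{thm:lower}. As in \citet{flaspohler}, a hint learner outputs $\omega_t\in\Omega$, and the base learner AdaHedgeD receives $\h_t=H_t\omega_t$. The loss $l_t$ becomes known together with $\g_t$, so the hint learner also faces delay $D$. By Thm.~\ref{thm:ada},
\begin{equation}\label{eq:base}
\Reg\le12RD+9R\sqrt{B}\qquad\text{for}\qquad \textstyle B\defeq\sum_{t=1}^Tl_t(\omega_t)\le2KT.
\end{equation}

\subsection{Hinting over Long Horizons}

The Huber loss has small subgradients wherever its value is small. Using it directly as the hinting loss therefore caps the price, with no parameter to tune (see App.~\ref{app:long}).

\begin{theorem}[Horizon-free hinting]\label{thm:long}
If $\omega_t$ is produced by AdaHedgeD on $\Omega$ with regularizer $\phi$, parameter $\ln m$, losses $l_t$, and zero hints, then
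\[
\sqrt B\le\sqrt{L^*}+\min\big\{5(K^3T\ln m)^{1/4},\ 30(K^3\ln m)^{1/2}\big\}.
\]
\end{theorem}

\subsection{Hinting with Few Hinters}

When $m$ is small, the adversary of Thm.~\ref{thm:lower} runs out of dimensions in which to store signs. A learner can exploit this by maintaining a density on $\Omega$. Let $\omega_t$ be the mean of
\begin{equation}\label{eq:density}
\textstyle p_t(\omega)\propto\exp\Big(-\eta^2K^2\phi(\omega)-\eta\sum_{1\le s<t,\ s\equiv t\ (\mathrm{mod}\ K)}l_s(\omega)\Big)
\qquad\text{for}\qquad\eta\defeq\frac1K\sqrt{\frac{m\ln T}{\ln m}}.
\end{equation}
Only losses with $s\le t-K$ appear, so this update respects the delay. We analyze it in App.~\ref{app:few}.

\begin{theorem}[Hinting with few hinters]\label{thm:few}
The weights defined by \eqref{eq:density} satisfy
\[
B\le5L^*+10K^2\big(1+\sqrt{m\ln m\ln T}\big).
\]
\end{theorem}

\subsection{Minimax Regret}

Let $\mathcal M(L)$ be the infimum over learners of the worst-case expected regret on instances with $L^*\le L$. In App.~\ref{app:minimax} we combine the preceding bounds as follows.

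\begin{corollary}[Minimax regret of learning to hint]\label{cor:minimax}
For all $L\ge0$ and $P\defeq K\min\{T/K,m,K^2\}^{1/4}$,
\[
\min\{\sqrt{KT},\ \sqrt L+P\}\ \lesssim\ \mathcal M(L)\ \lesssim\ \min\{\sqrt{KT},\ \sqrt L+P\sqrt{\ln(mT)}\}.
\]
If $m\ge\min\{T/K,K^2\}^{3/2}$, and in particular if $m\ge K^3$, then
\[
\mathcal M(L)\asymp\min\Big\{\sqrt{KT},\ \ \sqrt L+(K^3T\ln m)^{1/4},\ \ \sqrt L+(K^3\ln m)^{1/2}\Big\}.
\]
\end{corollary}

For $m\ge K^3$ and $L=0$ there are thus three phases. Until $T\approx K\ln m$, hints do not improve the worst-case rate. From there until $T\approx K^3\ln m$, the bound \eqref{eq:prior} is optimal in $T$, $D$, and $m$ simultaneously. After that, the minimax regret stays at $\Theta(K^{3/2}\sqrt{\ln m})$.

\para{Related work}
Without delay, \citet{rakhlinA} and \citet{cutkosky} compete with the best of several hinters. The self-bounding argument behind Thm.~\ref{thm:long} is standard for smooth losses \citep{srebro}, and \citet{bhaskara} use it to learn combinations of undelayed hints. \citet{paesleme} play the mean of a log-concave density in corruption-robust optimization and incur an additive term of order $m\log T$ in dimension $m$. The entropic prior in \eqref{eq:density} is what lowers this to about $\sqrt m$ on the simplex. The restriction to residue classes is the replication method of \citet{weinberger}.

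\section{Learning to Hint with Undelayed Norms}\label{sec:norms}

The one-time pad fails if the learner can see which gradients vanish. We next show that no other construction can replace it.
\begin{quote}
\emph{If subgradient norms arrive on time, the price of learning to hint is $O(K\sqrt{\ln m})$.}
\end{quote}
Suppose that a threshold $\tau_t\in[\dn{\g_t},1]$ is revealed just after $\w_t$ is played, and define
\[
\textstyle L^\tau\defeq\min_{\omega\in\Omega}\sum_{t=1}^T\huber(e_t(\omega),\tau_t).
\]
With $\tau_t=\dn{\g_t}$, the learner gains one number per round and $L^\tau=L^*$. With $\tau_t=1$, the learner gains no information, and the benchmark becomes the Huber error with a fixed threshold.

\subsection{Playing Against Penalized Scenarios}

For $\lambda>0$, let $M(\theta)\defeq\max_{\uu\in\W}\{-\inner{\theta}{\uu}-\lambda\psi(\uu)\}$. Let $X_t(\omega)\defeq\g_{1:t-K}+H_t\omega$ be the estimate of $\g_{1:t}$ offered by $\omega$. A \emph{scenario} for round $t$ is a tuple $s=(\omega,\y_1,\dots,\y_t)$ consisting of weights $\omega\in\Omega$ and hypothetical subgradients, with $\dn{\y_i}\le\tau_i$ for $i<t$ and $\dn{\y_t}\le1$. Its errors are $\epsilon_i(s)\defeq\dn{\y_{1:i}-X_i(\omega)}$. \emph{Penalized scenario play} (PSP) minimizes the largest penalized regret over all scenarios:
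\begin{align*}
\w_t&\in\argmin_{\w\in\W}\max_sU_t(s,\w)\qquad\text{for}\tag{PSP}\\
U_t(s,\w)&\defeq\sum_{i<t}\inner{\y_i}{\w_i}+\inner{\y_t}{\w}+M(\y_{1:t})-\frac{25K^2}{\lambda}\phi(\omega)\\
&\qquad-\frac4\lambda\sum_{i<t}\huber(\epsilon_i(s),\tau_i)-\frac4\lambda\huber(\epsilon_t(s),\dn{\y_t}).
\end{align*}
Because the past thresholds are known, every penalty except the last is convex in the scenario. This forces the worst scenarios to have nearly the same weights, so a single hint serves all of them. App.~\ref{app:norms} gives the argument and a restart schedule that sets $\lambda$ without knowledge of $T$ or $L^\tau$.

\begin{theorem}[PSP regret]\label{thm:norms}
PSP with restarts satisfies $\Reg\le28R\max\{2\sqrt{L^\tau},\ K\sqrt{\ln m}\}$.
\end{theorem}

Together with Prop.~\ref{prop:block} and the worst-case bound in \eqref{eq:base}, this shows that the minimax regret on instances with $L^\tau\le L$ has order
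\[
\min\{\sqrt{KT},\ \sqrt L+K\sqrt{\ln m}\}
\]
for all $T$, $D$, and $m$, whether $\tau_t=|g_t|$ or $\tau_t=1$. For $m\ge K^3$, $T\ge K^3\ln m$, and $L=0$, delaying the norms along with the subgradients therefore multiplies the minimax regret by $\Theta(\sqrt K)$.

\subsection{Scoring Hints by Movement}

Better hinting losses cannot deliver the price $K\sqrt{\ln m}$ through \eqref{eq:base}. The next example, verified in App.~\ref{app:barrier}, rules this out even when some combination is right in every round.

\begin{proposition}[Accurate hints are costly to learn]\label{prop:barrier}
For $n$ and $Q(n)$ as in Thm.~\ref{thm:lower}, there is a random instance with deterministic $|g_t|$ in which some $\omega^*\in\Omega$ has $e_t(\omega^*)=0$ for all $t$, yet any hints $h_t$ computed from the learner's information satisfy
\[
\textstyle\E\sum_{t=1}^T\huber(|h_t-g_{t-D:t}|,|g_t|)\ge K^2Q(n)/2048.
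\]
\end{proposition}

Small regret does not require accurate hints, however. A hint error enters the regret only through its inner product with the next movement of the plays, and that movement is observed without waiting for feedback. This suggests the update
\begin{equation}\label{eq:move}
\begin{aligned}
\w_t&=\argmin_{\w\in\W}\ \inner{\g_{1:t-K}+H_t\omega_t}{\w}+\lambda\psi(\w)\qquad\text{with}\\
\omega_t&\propto\exp\Big(-\frac{\lambda}{8K^2}\sum_{s=1}^{t-2}H_s^\top(\w_{s+1}-\w_s)\Big),
\end{aligned}
\end{equation}
where the exponential is taken entrywise. It adds $O(md)$ operations per round to optimistic delayed FTRL. As we show in App.~\ref{app:move}, it attains the price $K\sqrt{\ln m}$ relative to the squared error.

\begin{theorem}[Movement scoring regret]\label{thm:move}
For all $\lambda>0$ and $\omega\in\Omega$, the plays \eqref{eq:move} satisfy
\[
\textstyle\Reg\le\lambda R^2+\frac1\lambda\big(8K^2\ln m+\sum_{t=1}^Te_t(\omega)^2\big).
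\]
\end{theorem}

On the instances of Prop.~\ref{prop:barrier}, the choice $\lambda=K\sqrt{8\ln m}/R$ gives regret $O(K\sqrt{\ln m})$. On the same instances, with $m\ge K^3$ and $n\asymp K^2\ln m$, the bound \eqref{eq:base} has order at least $K^{3/2}\sqrt{\ln m}$ with positive probability, for every hint learner.

\para{Related work}
PSP follows the general method of controlling a supremum of penalized regrets \citep{foster}, and its analysis reuses the one-step Huber bound of \citet{flaspohler}. The negative movement terms that pay for the hint learner in \eqref{eq:move} are those behind fast convergence in games \citep{rakhlinB,syrgkanis}. \citet{esposito} recently carried such terms to games with arbitrary delays, using a single hint sequence for each player.

\section{Conclusion}

We identified the price of learning to hint under a constant delay. The rate $T^{1/4}D^{3/4}$ is intrinsic to the problem until the adversary runs out of hinters or the horizon reaches about $D^3$. Beyond $D\sqrt{\log m}$, the price arises because the benchmark forgives errors in rounds with small subgradients, and the learner finds out too late which rounds those were.

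Three questions remain open. First, Cor.~\ref{cor:minimax} leaves a logarithmic gap when $m<\min\{T/K,K^2\}^{3/2}$. Second, PSP solves a nonconcave maximization, and our efficient substitute \eqref{eq:move} covers only the squared error. Third, we have not treated variable delays.

\appendix

\section{Proof of Thm.~\ref{thm:ada}: AdaHedgeD regret}\label{app:ada}

Let $x_t=\dn{\h_t-\g_{t-D:t}}$, $a_t=\diam(\W)\min(x_t,\dn{\g_t})$, and $b_t=\huber(x_t,\dn{\g_t})$. \citet[Thm.~12]{flaspohler} show that the regret of AdaHedgeD with parameter $\alpha>0$ against any $\uu\in\W$ is at most
\[
\textstyle\big(\frac{\psi(\uu)}{\alpha}+1\big)\Big(2\max_{t\in[T]}a_{t-D:t-1}+\sqrt{\sum_{t=1}^T(a_t^2+2\alpha b_t)}\Big).
\]
Strong convexity at midpoints gives $\diam(\W)^2\le8R^2$. Hence $a_t\le\sqrt8R\dn{\g_t}$, and $a_t^2\le16R^2b_t$ by \eqref{eq:huber}. The claim follows with $\alpha=R^2$, since $4\sqrt8\le12$ and $2\sqrt{18}\le9$.

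\section{Proof of Lem.~\ref{lem:store}: Storing signs in a combination}\label{app:store}

We construct $\mu^0,\dots,\mu^n\in\Omega$ with positive entries such that $\mu^b$ depends only on $\sigma_1,\dots,\sigma_b$ and
\[
\phi(\mu^b)\le2b\rho^2\qquad\text{and}\qquad\inner{\av_i}{\mu^b}=\rho\sigma_i\quad\text{for all }i\le b.
\]
The lemma then follows with $\omega^*=\mu^n$.

\para{Base case} The uniform vector $\mu^0$ has $\phi(\mu^0)=0$.

\para{Inductive step} Fix $b\in[n]$ and write $\mu=\mu^{b-1}$. Consider the polytope of all $\av\in[-1,1]^m$ that satisfy the $b+1$ equations
\begin{equation}\label{eq:orth}
\sum_j\mu_ja_j=0,\qquad\sum_j\mu_ja_j\ln(m\mu_j)=0,\qquad\sum_j\mu_ja_ja_{i,j}=0\quad\text{for }i<b.
\end{equation}
It contains the origin and does not depend on $\sigma_b$. Let $\av_b$ be its lexicographically first vertex. As $\av_b$ is a vertex, the set $S=\{j:|a_{b,j}|<1\}$ has at most $b+1\le2n$ elements. If $\mu(S)>\frac12$, then the log-sum inequality and $m/n\ge16$ would give
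\[
\phi(\mu)\ge\mu(S)\ln\frac m{|S|}-\ln2>\frac12\ln\frac m{8n}\ge\frac18\ln\frac mn\ge2n\rho^2,
\]
contrary to the inductive hypothesis. Therefore $v\defeq\sum_j\mu_ja_{b,j}^2\ge\frac12$.

Set $x_j=\rho\sigma_ba_{b,j}/v$ and $\mu^b_j=\mu_j(1+x_j)$. Since $|x_j|\le2\rho\le\frac12$, these entries are positive. The first equation in \eqref{eq:orth} shows that they sum to one and that $\inner{\av_b}{\mu^b}=\rho\sigma_b$. The last equations show that $\inner{\av_i}{\mu^b}=\inner{\av_i}{\mu}$ for $i<b$. Finally, the second equation and $\ln(1+x)\le x$ give
\[
\phi(\mu^b)-\phi(\mu)=\sum_j\mu_j(1+x_j)\ln(1+x_j)\le\sum_j\mu_j(x_j+x_j^2)=\frac{\rho^2}v\le2\rho^2.
\]

\section{Proof of Thm.~\ref{thm:lower}: Learning to hint lower bound}\label{app:lower}

\para{Parameters} Take $\rho$ from Lem.~\ref{lem:store}, and set
\[
\kappa\defeq K\rho,\qquad k\defeq\lceil\kappa\rceil,\qquad\alpha\defeq\tfrac14\min(1,\kappa).
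\]
Considering $\kappa\le1$ and $\kappa>1$ separately gives $\alpha k\le\kappa/2$ and $\alpha^2k\ge\frac1{16}\min(\kappa,\kappa^2)$. Also $k\le\lceil K/4\rceil\le K/2$, because $K\ge2$.

For $b\in[n]$, \emph{block} $b$ consists of rounds $(b-1)K+1,\dots,bK$. Each block begins with $\lfloor K/(2k)\rfloor\ge K/(4k)$ consecutive \emph{episodes} of $2k$ rounds. All rounds outside episodes, including those after block $n$, are \emph{idle}. The total number $J$ of episodes satisfies
\begin{equation}\label{eq:count}
J\alpha^2k^2\ge\frac{nK}{64}\min(\kappa,\kappa^2)\ge\frac{K^2Q(n)}{1024},
\end{equation}
because $nK\kappa=\frac{K^2}4\min\{n,\sqrt{n\ln(m/n)}\}$ and $nK\kappa^2=\frac{K^2}{16}\min\{Kn,K\ln(m/n)\}$.

\para{The instance} Draw independent uniform signs $\sigma_1,\dots,\sigma_n$ and $\xi_1,\dots,\xi_J$. Let $\av_b$ and $\omega^*$ be given by Lem.~\ref{lem:store}. Suppose that episode $r\in[J]$ lies in block $b$ and occupies the rounds $t=t_0+i$ for $i\in[2k]$. In these rounds, set
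\begin{equation}\label{eq:instance}
(g_t,\,c_i)\defeq\begin{cases}(\alpha\sigma_b,\ i)&\text{if }i\le k,\\(\alpha(\xi_r-\sigma_b),\ 3k-2i)&\text{if }i>k,\end{cases}
\qquad H_{t,j}\defeq g_{t-D:t_0}+\frac{\alpha c_i}{\rho}\,a_{b,j}.
\end{equation}
In idle rounds, set $g_t=0$ and $H_{t,j}=g_{t-D:t}$. We have $|g_t|\le2\alpha\le\frac12$ and $|c_i|\le k$, so $|H_{t,j}|\le K/2+\alpha k/\rho\le K$. The instance is therefore normalized correctly. The gradients of episode $r$ sum to $\alpha k\xi_r$.

\para{The benchmark is zero} Idle rounds have $e_t(\omega^*)=0$. In an episode, $i\le K$ implies that $g_{t-D:t}=g_{t-D:t_0}+g_{t_0+1:t}$. Lem.~\ref{lem:store} then gives $e_t(\omega^*)=|\alpha c_i\sigma_b-g_{t_0+1:t}|$. There are three cases.
\begin{itemize}
\item If $i\le k$, then $g_{t_0+1:t}=\alpha i\sigma_b$, so $e_t(\omega^*)=0$.
\item If $i>k$ and $\xi_r=-\sigma_b$, then $g_{t_0+1:t}=\alpha(k-2(i-k))\sigma_b=\alpha c_i\sigma_b$, so $e_t(\omega^*)=0$.
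\item If $i>k$ and $\xi_r=\sigma_b$, then $g_t=0$.
\end{itemize}
Hence $l_t(\omega^*)=0$ for every $t$, and $L^*=0$.

\para{The learner has zero expected loss} Fix a round $t$ of episode $r$ in block $b$. Let $\mathcal F$ be generated by $\sigma_1,\dots,\sigma_{b-1}$, by $\xi_1,\dots,\xi_{r-1}$, and by the learner's internal randomness. All gradients and hints of earlier blocks are $\mathcal F$-measurable. Since $t-K\le(b-1)K$, the learner has seen no gradient from block $b$.

Now consider a hint $H_s$ from block $b$ with $s\le t$. The vector $\av_b$ is $\mathcal F$-measurable. Since $s-D\le(b-1)K+1$, the gradient sum that defines $H_s$ in \eqref{eq:instance} consists of rounds from earlier blocks and of \emph{whole} episodes $r'<r$ from block $b$. Each such episode contributes $\alpha k\xi_{r'}$. So $H_s$ is $\mathcal F$-measurable, and consequently so is $w_t$. The pair $(\sigma_b,\xi_r)$ is independent of $\mathcal F$, which gives $\E[g_t\mid\mathcal F]=0$ and $\E[g_tw_t]=0$.

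\para{The regret} The best fixed play has loss $-|g_{1:T}|=-\alpha k|\xi_{1:J}|$. By H\"older's inequality,
\begin{equation}\label{eq:khin}
\E|\xi_{1:J}|\ge\frac{(\E\,\xi_{1:J}^2)^{3/2}}{(\E\,\xi_{1:J}^4)^{1/2}}\ge\sqrt{J/3}.
\end{equation}
With \eqref{eq:count}, this gives $\E\,\Reg\ge\alpha k\sqrt{J/3}\ge K\sqrt{Q(n)/3072}\ge\frac K{56}\sqrt{Q(n)}$.

\section{Proof of Prop.~\ref{prop:block}: Block lower bound}\label{app:block}

Let $r=\lfloor\log_2m\rfloor\ge1$ and $n=\min\{\lfloor T/K\rfloor,\ r+\lfloor L/K^2\rfloor\}$. Assign to each hinter $j$ a pattern $\pi^j\in\{\pm1\}^r$, using every pattern at least once, and put $\pi^j_b=0$ for $b>r$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. In round $t=(b-1)K+i$, with $b\in[n]$ and $i\in[K]$, set
\[
g_t=\sigma_b\qquad\text{and}\qquad H_{t,j}=g_{t-D:(b-1)K}+i\,\pi^j_b\in[-K,K].
\]
After block $n$, set $g_t=0$ and $H_{t,j}=g_{t-D:t}$. A hinter whose pattern agrees with $\sigma$ errs only in blocks $b$ with $r<b\le n$, and there by at most $K$ per round. Its total Huber error with threshold $1$ is thus at most $K^2\lfloor L/K^2\rfloor\le L$. Plays in block $b$ are independent of $\sigma_b$, so \eqref{eq:khin} gives $\E\,\Reg=K\,\E|\sigma_{1:n}|\ge K\sqrt{n/3}$. Finally, $n\gtrsim\min\{T/K,\ \ln m+L/K^2\}$.

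\section{Proof of Thm.~\ref{thm:long}: Horizon-free hinting}\label{app:long}

The loss $l_t$ is convex on $\reals^m$. By the chain rule, its subgradients at $\omega$ have the form $\gamma=\min(e_t(\omega),\dn{\g_t})H_t^\top\vv$ with $\|\vv\|\le1$. By \eqref{eq:huber},
\begin{equation}\label{eq:selfbound}
\|\gamma\|_\infty^2\le K^2\min\{1,\ 2l_t(\omega)\}.
\end{equation}
Let $\gamma_t$ be the subgradient used at $\omega_t$, and let $\Gamma\defeq\sum_t\|\gamma_t\|_\infty^2\le K^2\min\{T,2B\}$. The Cauchy--Schwarz inequality gives $\sum_{s=t-D}^{t-1}\|\gamma_s\|_\infty\le\sqrt{K\Gamma}$ and
\[
\sum_t\huber(\|\gamma_{t-D:t}\|_\infty,\|\gamma_t\|_\infty)\le\sum_{i=0}^D\sum_t\|\gamma_{t-i}\|_\infty\|\gamma_t\|_\infty\le K\Gamma.
\]
Applying Thm.~\ref{thm:ada} to the hint learner, we obtain
\[
B-L^*\le21\sqrt{K\Gamma\ln m}\le21\sqrt{K^3\min\{T,2B\}\ln m}.
\]
The first branch of the minimum gives $\sqrt B\le\sqrt{L^*}+5(K^3T\ln m)^{1/4}$. The second gives $B\le L^*+c\sqrt B$ for $c=30(K^3\ln m)^{1/2}$, and hence $\sqrt B\le\sqrt{L^*}+c$.

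\section{Proof of Thm.~\ref{thm:few}: Hinting with few hinters}\label{app:few}

We use three classical facts.
\begin{enumerate}
\item[(a)] A log-concave distribution gives mass at least $1/e$ to every closed halfspace that contains its mean \citep{lovasz}.
\item[(b)] Marginals of log-concave functions are log-concave \citep{prekopa}.
\item[(c)] A density on $\reals$ of the form $e^{-y^2/2}q(y)$, with $q$ log-concave, has variance at most $1$ \citep{brascamp}.
\end{enumerate}

\begin{lemma}[One-step decrease]\label{lem:decrease}
For each $t$, we have $\E_{\omega\sim p_t}e^{-\eta l_t(\omega)}\le e^{-\eta l_t(\omega_t)/5}$.
\end{lemma}

\begin{proof}
Let $z=\eta l_t(\omega_t)$ and $Y(\omega)=\eta\inner{\gamma}{\omega-\omega_t}$ for some $\gamma\in\partial l_t(\omega_t)$. Then $\eta l_t\ge z+Y$, and $\E Y=0$ under $p_t$. If $Y$ is constant on $\Omega$, it is zero and the claim follows. Assume that it is not constant.

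If $z\le1$, then (a) applies to the log-concave density $p_t$ and the halfspace $\{Y\ge0\}$. Since $l_t\ge0$,
\[
\E e^{-\eta l_t}\le1-e^{-1}(1-e^{-z})\le1-e^{-1}(1-e^{-1})z\le e^{-z/5}.
\]

Suppose now that $z>1$. By \eqref{eq:selfbound}, $|Y(\omega)-Y(\omega')|\le\eta K\|\omega-\omega'\|_1$. The strong convexity of $\phi$ then makes $\eta^2K^2\phi-\frac12Y^2$ convex on $\Omega$. Thus $p_t$ equals $e^{-Y^2/2}$ times a log-concave function, and by (b) the density of $Y$ has the form in (c). Every exponential tilt of that density has the same form. The second derivative of $u\mapsto\ln\E e^{uY}$ is the variance under such a tilt, so it is at most $1$. As $\E Y=0$, we conclude that $\E e^{-Y}\le e^{1/2}$ and $\E e^{-\eta l_t}\le e^{-z+1/2}\le e^{-z/5}$.
\end{proof}

Fix a residue class $I\subseteq[T]$ modulo $K$ and a minimizer $\omega^*$ in the definition of $L^*$. Let $\nu$ be the uniform probability measure on $\Omega$, and let
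\[
\textstyle Z\defeq\int\exp\big(-\eta^2K^2\phi-\eta\sum_{t\in I}l_t\big)\,d\nu.
\]
Since $\phi\ge0$, multiplying the inequalities of Lem.~\ref{lem:decrease} over $t\in I$ gives $\frac\eta5\sum_{t\in I}l_t(\omega_t)\le-\ln Z$.

We bound $Z$ from below by shrinking the simplex, as in \citet{blum}. The set $(1-\frac1T)\omega^*+\frac1T\Omega$ has $\nu$-measure $T^{-(m-1)}$. On it, convexity and $0\le l_t\le2K$ give $\sum_{t\in I}l_t\le\sum_{t\in I}l_t(\omega^*)+2K$. Therefore
\[
\frac15\sum_{t\in I}l_t(\omega_t)\le\sum_{t\in I}l_t(\omega^*)+2K+\eta K^2\ln m+\frac{m\ln T}\eta=\sum_{t\in I}l_t(\omega^*)+2K\big(1+\sqrt{m\ln m\ln T}\big).
\]
Summing over the $K$ residue classes proves the theorem.

\section{Proof of Cor.~\ref{cor:minimax}: Minimax regret of learning to hint}\label{app:minimax}

For the upper bounds, take $\psi(w)=w^2/2$ in \eqref{eq:base} and use the better of Thms.~\ref{thm:long} and~\ref{thm:few}. The term $12RD$ is absorbed because $T\ge K$.

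For the lower bounds, Prop.~\ref{prop:block} gives $\mathcal M(L)\gtrsim\min\{\sqrt{KT},\sqrt L+K\}$. Since $\mathcal M(L)\ge\mathcal M(0)$ and $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$ for $a,b,c\ge0$, it suffices to treat $L=0$.

If $m<16$, then $P\lesssim K\lesssim\mathcal M(0)$. Otherwise, apply Thm.~\ref{thm:lower} with $n=\lfloor\min\{T/K,m/16\}\rfloor$. Here $\ln(m/n)\ge1$, so $Q(n)\ge\min\{\sqrt n,K\}$ and $\mathcal M(0)\gtrsim P$. This proves the first claim.

For the second claim, assume that $\min\{T/K,K^2\}\le m^{2/3}$. Fix an absolute constant $m_0$ such that $m^{2/3}\ln m\le m^{3/4}\le m/16$ for all $m\ge m_0$. If $m<m_0$, the claimed rate at $L=0$ is $O(K)$, and Prop.~\ref{prop:block} suffices. If $m\ge m_0$, take $n=\lfloor\min\{T/K,K^2\ln m\}\rfloor$. Then $n\le m^{3/4}$, so Thm.~\ref{thm:lower} applies and $\ln(m/n)\ge\frac14\ln m$. It follows that
\[
K^2Q(n)\gtrsim\min\big\{KT,\ (K^3T\ln m)^{1/2},\ K^3\ln m\big\},
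\]
which is the square of the claimed rate.

\section{Proof of Thm.~\ref{thm:norms}: PSP regret}\label{app:norms}

To allow restarts, we analyze PSP for general estimates $X_t$. The following lemma is proved in App.~\ref{app:fixed}.

\begin{lemma}[PSP regret with fixed $\lambda$]\label{lem:fixed}
Suppose that each $X_t:\Omega\to\reals^d$ is affine, is known before $\w_t$ is played, and satisfies $\dn{X_t(\omega)-X_t(\omega')}\le K\|\omega-\omega'\|_1$. Then, for every number of rounds $N$ and all $\uu\in\W$ and $\omega\in\Omega$, the PSP plays satisfy
\[
\sum_{t=1}^N\inner{\g_t}{\w_t-\uu}\le\lambda\psi(\uu)+\frac1\lambda\Big(25K^2\ln m+4\sum_{t=1}^N\huber(\dn{\g_{1:t}-X_t(\omega)},\tau_t)\Big).
\]
\end{lemma}

Let $L_t$ be the value of $L^\tau$ for the first $t$ rounds, with $L_t=0$ for $t\le0$. This sequence is nondecreasing, and $L_{t-K}$ is known before round $t$. Let $E_i\defeq4^iK^2\ln m$. Assign round $t$ to epoch $i$, where $i\ge0$ is the least integer with $L_{t-K}\le E_i$. Each epoch is then a possibly empty interval.

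If epoch $i$ starts in round $t_0+1$, restart PSP with $\lambda=7\sqrt{E_i}/R$. As its estimate of $\g_{t_0+1:t}$, use $X_t=0$ for $t<t_0+K$ and $X_t(\omega)=\g_{t_0+1:t-K}+H_t\omega$ afterward. The rounds with $t<t_0+K$ contribute at most $K^2$ to the Huber sum in Lem.~\ref{lem:fixed}. Each later round contributes $\huber(e_t(\omega),\tau_t)$.

Let $t_1$ be the last round of the epoch, and choose $\omega$ attaining $L_{t_1-K}$. Rounds up to $t_1-K$ have total Huber error at most $E_i$, and the next $K$ rounds add at most $2K^2$. The Huber sum is thus at most $E_i+3K^2\le6E_i$. The regret in the epoch is therefore at most $\lambda R^2+49E_i/\lambda=14R\sqrt{E_i}$.

If $I$ is the last epoch, summing gives $\Reg\le28R\sqrt{E_I}$. Either $I=0$ and $E_I=K^2\ln m$, or $E_I=4E_{I-1}<4L^\tau$. This proves the theorem.

\subsection{Proof of Lem.~\ref{lem:fixed}: PSP regret with fixed \texorpdfstring{$\lambda$}{lambda}}\label{app:fixed}

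Let $\w(\theta)$ be the maximizer in the definition of $M(\theta)$. By the duality of strong convexity and smoothness \citep[see, e.g.,][]{orabona}, $M$ is convex, $\nabla M(\theta)=-\w(\theta)$, and $\|\w(\theta)-\w(\theta')\|\le\dn{\theta-\theta'}/\lambda$. Consequently,
\begin{equation}\label{eq:smooth}
0\le M(\x)-M(\theta)+\inner{\x-\theta}{\w(\theta)}\le\tfrac1{2\lambda}\dn{\x-\theta}^2.
\end{equation}
We first record the one-step form of the Huber bound of \citet[Thm.~3]{flaspohler}: for all $\x,\y,\theta\in\reals^d$,
\begin{equation}\label{eq:onestep}
\inner{\y}{\w(\theta)}+M(\x)-M(\x-\y)\le\tfrac1\lambda\huber(\dn{\x-\theta},\dn{\y}).
\end{equation}
Indeed, for any $\theta'$, the two sides of \eqref{eq:smooth} give $M(\x)-M(\x-\y)\le-\inner{\y}{\w(\theta')}+\frac1{2\lambda}\dn{\x-\theta'}^2$. The left side of \eqref{eq:onestep} is thus at most $\frac1\lambda(\dn{\y}\dn{\theta-\theta'}+\frac12\dn{\x-\theta'}^2)$. Now choose $\theta'$ on the segment from $\x$ to $\theta$ with $\dn{\x-\theta'}=\min(\dn{\x-\theta},\dn{\y})$.

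For $t\ge0$, $\omega\in\Omega$, and vectors with $\dn{\y_i}\le\tau_i$ for all $i\le t$, define
\[
V_t(\omega,\y_1,\dots,\y_t)\defeq\sum_{i\le t}\inner{\y_i}{\w_i}+M(\y_{1:t})-\frac{25K^2}\lambda\phi(\omega)-\frac4\lambda\sum_{i\le t}\huber(\dn{\y_{1:i}-X_i(\omega)},\tau_i).
\]
We prove by induction that $V_t\le0$ everywhere. The lemma follows by taking $\y_i=\g_i$ and using $M(\g_{1:N})\ge-\inner{\g_{1:N}}{\uu}-\lambda\psi(\uu)$.

\para{Base case} We have $V_0\le0$ because $\psi$ and $\phi$ are nonnegative.

\para{Inductive step} Assume that $V_{t-1}\le0$. The scenarios for round $t$ form a compact convex set, and $U_t$ is continuous. Let $v\defeq\max_sU_t(s,\w_t)$. On the domain of $V_t$ we have $\dn{\y_t}\le\tau_t\le1$, so $V_t(s)\le U_t(s,\w_t)\le v$. It therefore suffices to show that $v\le0$.

Let $\mathcal A$ be the compact set of scenarios attaining $v$. Let $s^0\in\mathcal A$, with weights $\omega^0$, minimize $\epsilon_t$ over $\mathcal A$.

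\emph{Step 1: the worst scenarios have similar weights.} Fix $s\in\mathcal A$ with weights $\omega$. Put $\epsilon=\epsilon_t(s)\ge\epsilon_t(s^0)$ and $x=K\|\omega-\omega^0\|_1$, and let $\bar s=(s+s^0)/2$. We compare each term of $U_t(\bar s,\w_t)$ with the average of the same term at $s$ and $s^0$.
\begin{itemize}
\item The linear terms and the negated Huber terms with $i<t$ are concave in the scenario, so they do not decrease.
\item The entropy term increases by at least $25x^2/(8\lambda)$, by strong convexity.
\item The sums $\y_{1:t}$ of $s$ and $s^0$ differ by at most $x+2\epsilon$ in dual norm. By \eqref{eq:smooth} applied at their midpoint, the term $M(\y_{1:t})$ decreases by at most $(x+2\epsilon)^2/(8\lambda)$.
\item The last term is nonpositive at $s$ and $s^0$. By convexity $\epsilon_t(\bar s)\le\epsilon$, so \eqref{eq:huber} shows that this term is at least $-2\epsilon^2/\lambda$ at $\bar s$.
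\end{itemize}
Since $U_t(\bar s,\w_t)\le v$, we obtain $25x^2\le(x+2\epsilon)^2+16\epsilon^2$. If $x>\epsilon$, the right side would be less than $9x^2+16x^2$. Hence $x\le\epsilon$.

\emph{Step 2: one play is safe in all worst scenarios.} Let $\theta=X_t(\omega^0)$ and $\w'=\w(\theta)$. For $s\in\mathcal A$, Step 1 gives $\dn{\y_{1:t}-\theta}\le2\epsilon_t(s)$. By \eqref{eq:onestep}, \eqref{eq:huber}, and the inductive hypothesis,
\begin{align*}
U_t(s,\w')&=V_{t-1}(\omega,\y_1,\dots,\y_{t-1})+\inner{\y_t}{\w'}+M(\y_{1:t})-M(\y_{1:t-1})-\tfrac4\lambda\huber(\epsilon_t(s),\dn{\y_t})\\
&\le\tfrac1\lambda\huber(2\epsilon_t(s),\dn{\y_t})-\tfrac4\lambda\huber(\epsilon_t(s),\dn{\y_t})\le0.
\end{align*}

\emph{Step 3: the value is nonpositive.} Suppose that $v>0$. By Step 2, the compact set $\mathcal B=\{s:U_t(s,\w')\ge v/2\}$ is disjoint from $\mathcal A$. So there is $\delta>0$ with $U_t(s,\w_t)\le v-\delta$ on $\mathcal B$. Consider the play $(1-\zeta)\w_t+\zeta\w'$ for $\zeta\in(0,1)$, and recall that $U_t$ is affine in the play. Outside $\mathcal B$, its value is at most $v-\zeta v/2$. On $\mathcal B$, its value is at most $(1-\zeta)(v-\delta)+\zeta\max_sU_t(s,\w')$. For small $\zeta$ both bounds are less than $v$, which contradicts the choice of $\w_t$. Hence $v\le0$.

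\section{Proof of Prop.~\ref{prop:barrier}: Accurate hints are costly to learn}\label{app:barrier}

Use the instance of App.~\ref{app:lower} with one change: for $i>k$, set $g_t=-\alpha\sigma_b$ and $c_i=2k-i$ in \eqref{eq:instance}. The normalization is unaffected, and $|g_t|$ is now deterministic. Since $g_{t_0+1:t}=\alpha c_i\sigma_b$ throughout each episode, we have $e_t(\omega^*)=0$ for all $t$.

Every episode now sums to zero. By the measurability argument of App.~\ref{app:lower}, the learner's information during block $b$ and the sums $g_{t-D:t_0}$ are determined by $\sigma_1,\dots,\sigma_{b-1}$ and the learner's randomness. In round $t=t_0+i$ with $i\le k$, we can therefore write $h_t-g_{t-D:t}=x-\alpha i\sigma_b$ with $x$ independent of $\sigma_b$. The function $f(z)=\huber(|z|,\alpha)$ is even and convex, so
\[
\E f(x-\alpha i\sigma_b)=\tfrac12\E\big[f(\alpha i-x)+f(\alpha i+x)\big]\ge f(\alpha i)=\alpha^2(i-\tfrac12).
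\]
Summing over $i\in[k]$ and over all $J$ episodes gives $J\alpha^2k^2/2$, which is at least $K^2Q(n)/2048$ by \eqref{eq:count}.

\section{Proof of Thm.~\ref{thm:move}: Movement scoring regret}\label{app:move}

Fix $\uu\in\W$. Set $\w_{T+1}\defeq\uu$, $\vv_t\defeq\w_t-\w_{t+1}$, and $\z_t\defeq-H_t^\top\vv_t$, so that $\|\z_t\|_\infty\le K\|\vv_t\|$. Summation by parts gives $\sum_t\inner{\g_t}{\w_t-\uu}=\sum_t\inner{\g_{1:t}}{\vv_t}$. Since $\w_t$ minimizes a $\lambda$-strongly convex objective,
\[
\inner{\g_{1:t-K}+H_t\omega_t}{\vv_t}\le\lambda\psi(\w_{t+1})-\lambda\psi(\w_t)-\tfrac\lambda2\|\vv_t\|^2.
\]
The remaining part of $\g_{1:t}$ is $(\g_{t-D:t}-H_t\omega)+H_t(\omega-\omega_t)$. Using $e_t(\omega)\|\vv_t\|\le e_t(\omega)^2/\lambda+\frac\lambda4\|\vv_t\|^2$, we find that
\begin{equation}\label{eq:moveregret}
\sum_t\inner{\g_t}{\w_t-\uu}\le\lambda R^2+\frac1\lambda\sum_te_t(\omega)^2+\sum_t\inner{\z_t}{\omega_t-\omega}-\frac\lambda4\sum_t\|\vv_t\|^2.
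\end{equation}

With $\beta\defeq8K^2/\lambda$, the weights $\omega_t$ minimize $\inner{\z_{1:t-2}}{\cdot}+\beta\phi$ over $\Omega$. Apply \eqref{eq:onestep} on $\Omega$ with regularizer $\beta\phi$ and $(\x,\y,\theta)=(\z_{1:t},\z_t,\z_{1:t-2})$, and sum over $t$. With $\z_0=0$, this yields
\begin{align*}
\sum_t\inner{\z_t}{\omega_t-\omega}&\le\beta\ln m+\frac1\beta\sum_t\|\z_{t-1}+\z_t\|_\infty\|\z_t\|_\infty\\
&\le\beta\ln m+\frac{2K^2}\beta\sum_t\|\vv_t\|^2=\frac{8K^2\ln m}\lambda+\frac\lambda4\sum_t\|\vv_t\|^2.
\end{align*}
Substituting this into \eqref{eq:moveregret} and using the convexity of each $\ell_t$ completes the proof.

\end{document}
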